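# Nearly Minimax Adaptive Splines for One-Dimensional Inverse Problems with Kernels Smooth off the Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $[0,1]$ is observed through an integral operator at $n$ arbitrary design points, with Gaussian noise of known variance. The kernel is smooth away from the diagonal, with bounds polynomial in $n$. Nothing is assumed about injectivity, homogeneity or singular values. We construct, by polynomially many convex programs, a spline estimator that is nearly minimax in $L^q$ loss, $q<\infty$, simultaneously over the Sobolev balls $W^m_p$, $1\le p<\infty$, whose order and radius lie in fixed ranges. Bounded variation balls are included. The factor lost is $O(n^\epsilon)$ for any given $\epsilon>0$, and $O((\log n)^{7/2})$ if the kernel is analytic off the diagonal. Up to such factors, the minimax risk is that of a family of disjoint bumps at a single dyadic scale. For a list of at most $n$ local roughness penalties, the method nearly adapts whenever some estimator adapts.

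*AMS subject classifications:* 62G05; 62C20; 45Q05; 65D07.

*Key words and phrases:* linear inverse problems; spatial adaptation; local roughness penalties; bounded variation; minimax risk; modulus of continuity; splines.

## 1. INTRODUCTION

Many instruments return a blurred and noisy version of a signal $f$. The data then take the form

$$Y_i=Kf(t_i)+\sigma\varepsilon_i,\quad i=1,\dots,n,\qquad Kf(t)=\int_0^1k(s,t)f(s)\,ds, \tag{1}$$

with a known kernel $k$. Signals that are flat in some places and rough in others are usually modelled by a bound on $\int|f^{(m)}|^p$ with $p<2$. Over such classes, linear estimators lose a power of $n$ even when $K$ is the identity (Donoho and Johnstone, 1998).

Cardot (2002) pointed out that neither standard method deals with this situation in general. The singular value decomposition suits the operator and ignores the signal. Wavelet methods (Donoho, 1995; Abramovich and Silverman, 1998) suit the signal, but were known to be minimax only for special operators, such as homogeneous ones. Following Ruppert and Carroll (2000), he proposed splines with a local roughness penalty, which make sense for any kernel. He bounded their error on $Kf$ for deterministic weights. The question behind his work remained open: can one recover $f$ itself, in a spatially adaptive way and at the optimal rate, without special algebraic structure in $K$?

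Later work falls mainly into two groups. In the first, the operator matches a smoothness scale, through ellipticity, two-sided norm estimates or a vaguelette system (Cohen *et al.*, 2004; Hoffmann and Reiss, 2008; Hohage and Miller, 2019; del Álamo and Munk, 2020). Pensky (2013) allows the vaguelettes to degenerate near singular points. In the second group, the operator is arbitrary, but the class or the loss is restricted. Juditsky and Nemirovski (2018) treat ellitopes, which corresponds here to $p\ge2$. Zhang (2013) treats $\ell_1$ balls with the loss measured on $Kf$. The polyhedral estimates of Juditsky and Nemirovski (2020, 2026) come with computable risk bounds for any operator; for $\ell_p$ balls with $p<2$, the 2020 paper proves near optimality in diagonal problems.

This paper answers the question, in dimension one and up to the factors given in the abstract, for kernels that are smooth off the diagonal. Only upper bounds on the kernel and its derivatives are required. The operator may have a null space, its degree of ill-posedness may change from point to point, and the design may have gaps and clusters. We know of no published result giving near optimality for $p<2$ in this generality.

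The proof rests on one observation. The parts of a function on the two sides of a point interact, in the data, through only a few linear forms. We estimate these forms at all dyadic points and require the fitted spline to agree with the estimates. The error then splits into local bumps, each of which is almost invisible in the data. By Assouad's argument, no estimator can recover such bumps. Thus the upper bound supplies its own lower bound, and the rate never has to be calculated.

Several ingredients are borrowed. Fitting under a finite family of residual constraints goes back to Nemirovski (1985), and our estimator is polyhedral in the sense of Juditsky and Nemirovski (2020). Each constraint comes from the duality used by Donoho (1994) for a single linear form. The selection among classes follows the idea of Juditsky and Nemirovski (2022). Low rank off-diagonal blocks are the basis of hierarchical matrices (Hackbusch *et al.*, 2004), and differences of minimal energy extensions appear in the operator-adapted bases of Owhadi (2017). Our contribution is the choice of the constraints and the decomposition that proves them nearly optimal.

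Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples, including one which shows that some condition on the operator is needed. The proofs are in Section 5.

## 2. ADAPTIVE SPLINE ESTIMATES

Let $n\ge2$. Put $y=Y/\sigma$ and $Xg=\sigma^{-1}(Kg(t_i))_{i\le n}$, so that $y=Xf+\varepsilon$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|_q$ for the norm of $L^q[0,1]$.

Fix $a\ge0$ and $2\le Q<\infty$. Let $N=2^J$ be the smallest power of two with $N\ge n^{Q(a+1)}$. The set of the $2^j$ dyadic intervals of length $2^{-j}$ is denoted by $\mathcal D_j$. The elements of $\mathcal D_J$ are called *cells*, and their ends are called *knots*.

Let $m\ge1$ be an integer, let $1\le p<\infty$, and let $\rho\ge1$ be a weight that is constant on each cell. If $g^{(m-1)}$ is absolutely continuous, the local roughness of $g$ on a dyadic interval $I$ is defined by

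$$[g]_I^p=\int_I|\rho\,g^{(m)}|^p+1_{\{0\in I\}}\sum_{l<m}|g^{(l)}(0)|^p .$$

Set $\|g\|_W=[g]_{[0,1]}$. Then $\|g\|_W^p=\sum_{I\in\mathcal D_j}[g]_I^p$ for every $j$. The classes we study are the balls

$$\mathcal W=\{f:\|f\|_W\le M\}.$$

The case $p=2$ is a local roughness penalty of the kind used by Cardot (2002), and $\rho\equiv1$ gives the Sobolev balls. Let $S$ be the space of splines $g$ such that $g^{(m-1)}$ is absolutely continuous and $g^{(m)}$ is constant on each cell. Its dimension is $N+m$.

**Traces.** We say that $X$ has *cut rank at most $r$* if the following holds. For each $\xi\in(0,1)$ there are $r$ linear forms such that, whenever they all vanish at a bounded function $g$,

$$\big|\langle X(g1_{[0,\xi]}),X(\tilde g1_{(\xi,1]})\rangle\big|\le n^{-2}\|g\|_\infty\|\tilde g\|_\infty\quad\text{for all bounded }\tilde g. \tag{2}$$

This is always true with $r=n$. Theorem 3.4 gives much smaller values of $r$, with explicit forms.

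The *trace* of $g\in S$ at a knot $\xi$ consists of $g(\xi),\dots,g^{(m-1)}(\xi)$ and, if $0<\xi<1$, the values of these $r$ forms. For $I\in\mathcal D_j$ with $j<J$, let $\Phi_Ig$ collect the traces at the two ends and at the midpoint of $I$. It has at most $d=3(r+m)$ components.

**Contrasts.** The estimator has two versions, described by two numbers $\kappa$ and $F$:

- version A has $\kappa=2$ and $F=5^d$;
- version B has $\kappa=2d$ and $F=d$.

Version A has the better risk bound, and version B is the cheaper one. Let $\mathcal B$ be the set of powers of two in $[1/N,6n]$, and put

$$\tau=1+2\sqrt{\log(2N^3\,\#\mathcal B\,F)} .$$

For $I\in\mathcal D_j$, $j<J$, and $\beta\in\mathcal B$, define a norm on $S$ by

$$\nu_{I,\beta}(g)=|Xg|+\frac{\tau}{\beta}[g]_I+\frac1n\|g\|_W .$$

The number $\beta$ acts as a local smoothing parameter on $I$. All its values are used at once.

Lemma 5.2 provides a set $\mathcal F_{I,\beta}$ of at most $F$ linear forms on $S$, and a map $T_{I,\beta}:S\to S$, such that

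$$\Phi_IT_{I,\beta}g=\Phi_Ig,\qquad \nu_{I,\beta}(T_{I,\beta}g)\le\kappa\max_{\varphi\in\mathcal F_{I,\beta}}|\varphi(g)|. \tag{3}$$

It also provides, for each $\varphi\in\mathcal F_{I,\beta}$, a vector $h_\varphi\in\mathbb R^n$ with $|h_\varphi|\le1$ and

$$|\varphi(g)-\langle h_\varphi,Xg\rangle|\le\frac\tau\beta[g]_I+\frac1n\|g\|_W,\qquad g\in S. \tag{4}$$

Let $\mathcal H$ be the set of all these vectors. It does not depend on the data, and $\#\mathcal H\le N\,\#\mathcal B\,F$.

**The estimator for one penalty.** We take the least rough spline whose residuals pass all the tests:

$$\hat f\in\arg\min_{g\in\mathcal C(y)}\|g\|_W,\qquad\mathcal C(y)=\{g\in S:|\langle h,y-Xg\rangle|\le\tau\ \text{ for all }h\in\mathcal H\}. \tag{5}$$

We put $\hat f=0$ if $\mathcal C(y)$ is empty or if the minimum exceeds $n$. Here and below, ties are broken measurably. The radius $M$ is not used.

**The estimator for several penalties.** Let $\mathcal W_1,\dots,\mathcal W_L$, with $L\le n$, be an ordered list of classes. Each has its own $m,p,\rho,M$ and its own spline space $S_l$. We use version B, with $d$ and $\tau$ computed from the largest $m$.

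Draw an independent vector $\zeta\sim\mathcal N(0,I_n)$ and put $y^\pm=y\pm\zeta$. These are two independent observations of $Xf$ with noise variance 2.

1. Let $\mathcal C_l$ be the intersection of $\mathcal W_l$ with the set $\mathcal C(y^+)$ built for its penalty. Discard $l$ if $\mathcal C_l$ is empty.
2. For each pair of nonempty sets $X\mathcal C_j$, $X\mathcal C_l$ at distance greater than $2\tau$, take the perpendicular bisecting hyperplane of a shortest segment between them. Discard each index whose set is not strictly on the same side as $y^-$.
3. Let $\tilde f$ be any point of $\mathcal C_j$, where $j$ is the first index not discarded. Put $\tilde f=0$ if there is none.

## 3. MINIMAX RESULTS

The maximal risk of an estimator $f^*$ and the minimax risk are

$$\mathcal R(f^*,\mathcal W)=\sup_{f\in\mathcal W}\big(\mathbb E\|f^*-f\|_q^q\big)^{1/q},\qquad R_\sigma(\mathcal W)=\inf_{f^*}\mathcal R(f^*,\mathcal W).$$

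Randomized estimators are allowed. We write $R_{u\sigma}$ for the minimax risk when the noise in (1) is multiplied by $u$.

A *bump on $I$* is a function $w_I$ that vanishes outside $I$ and has $\|w_I\|_W<\infty$. Define the modulus of continuity at scale $j$ by

$$\omega_j(u)=\sup\Big\{\Big\|\sum_{I\in\mathcal D_j}w_I\Big\|_q:\ w_I\text{ is a bump on }I,\ \ |Xw_I|\le u,\ \ \sum_{I\in\mathcal D_j}w_I\in\mathcal W\Big\}.$$

For $j=0$ this is the usual modulus of the inverse problem. We need the following assumptions.

**(H.1)** The $\varepsilon_i$ are independent standard Gaussian variables, and $\sigma$ is known.

**(H.2)** $|Xg|\le n^a\|g\|_Q$ for all $g\in L^Q[0,1]$.

**(H.3)** $X$ has cut rank at most $r$, with $r\le n$.

**(H.4)** $1\le q\le Q$, and each class has radius $1\le M\le n$.

In the next three theorems, $C$ depends only on $a$, $Q$ and an upper bound for $m$.

**THEOREM 3.1.** *Under* (H.1)–(H.4), *both versions of the estimator* (5) *satisfy*

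$$0.3\,\sup_{j\ge0}\omega_j(1)\le R_\sigma(\mathcal W)\le\mathcal R(\hat f,\mathcal W)\le C\kappa\sum_{j\ge0}\omega_j(\tau), \tag{6}$$

$$\mathcal R(\hat f,\mathcal W)\le C\kappa\,R_{\tau\sigma}(\mathcal W)\,\log\Big(e+\frac M{R_{\tau\sigma}(\mathcal W)}\Big). \tag{7}$$

*The ratio of the two extreme terms of* (6) *is at most $C\sqrt{r+\log n}\,\log n$ for version A, and at most $C(r+1)(\log n)^{3/2}$ for version B.*

Call a quantity *tractable* if it is obtained by solving polynomially many (in $n$) explicit convex programs of polynomial size, together with polynomially many arithmetic operations and evaluations of norms of splines. The values of $X$ and of the traces on a basis of $S$ are taken as given. The programs are solved exactly, and rounding errors are not studied.

**THEOREM 3.2.** *Under* (H.1)–(H.4), *version B of $\hat f$ and the estimator $\tilde f$ are tractable. There is also a tractable, nonrandom number $\bar R(\mathcal W)$ such that*

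$$\frac{R_\sigma(\mathcal W)}{C(r+1)^2}\le\bar R(\mathcal W)\le C(\log n)^{3/2}R_\sigma(\mathcal W).$$

**THEOREM 3.3.** *Under* (H.1)–(H.4), *for any ordering of the list and every $l\le L$,*

$$\mathcal R(\tilde f,\mathcal W_l)\le C(r+1)(\log n)^{3/2}\,R_\sigma\Big(\bigcup_{j\le l}(\mathcal W_j\cap S_j)\Big). \tag{8}$$

*Suppose that some estimator has risk at most $A\,R_\sigma(\mathcal W_l)$ on every $\mathcal W_l$. If the list is sorted by increasing $\bar R(\mathcal W_l)$, then*

$$\mathcal R(\tilde f,\mathcal W_l)\le CA\,(r+1)^3(\log n)^3R_\sigma(\mathcal W_l),\qquad l\le L. \tag{9}$$

For concrete kernels, (H.2) and (H.3) follow from a smoothness condition.

**(H.5)** There are constants $b\ge0$, $0\le\alpha<1$ and $C_0,C_1,\dots$, and points $s_1,\dots,s_n\in[0,1]$, such that
$$\sigma^{-1}|\partial_s^lk(s,t_i)|\le n^bC_l\,|s-s_i|^{-\alpha-l}\quad\text{for all } l\ge0,\ i\le n,\ s\ne s_i .$$

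Usually $s_i=t_i$. No regularity in $t$ is required. We call the kernel *analytic off the diagonal* if $C_l\le\gamma^{l+1}l!$ for some $\gamma\ge1$.

**THEOREM 3.4.** *Assume* (H.1) *and* (H.5). *Fix $\epsilon>0$, $m_0$, $M_0$, and $Q\ge2$ with $Q>1/(1-\alpha)$.*

(i) *Assumption* (H.2) *holds for some $a$, and* (H.3) *holds with $r=O(n^\epsilon)$. If the kernel is analytic off the diagonal, it holds with $r=O(\log^2n)$.*

(ii) *For $n$ large enough, there is one tractable estimator $\tilde f$ such that*
$$\mathcal R(\tilde f,\mathcal W)\le\Lambda_nR_\sigma(\mathcal W)$$
*for all Sobolev balls* ($\rho\equiv1$) *with $m\le m_0$, $1\le p<\infty$, $1\le M\le M_0$, and for all $1\le q\le Q$. Here $\Lambda_n=O(n^\epsilon)$ in general, and $\Lambda_n=O((\log n)^{7/2})$ in the analytic case.*

*The constants depend only on the fixed quantities and on the constants of* (H.5).

*Remark 3.1.* The estimators are bounded, so their risks are continuous functions of $f\in L^Q$. The bounds therefore extend to the closure of $\mathcal W$ in $L^Q$. For $p=1$ and $\rho\equiv1$, this covers functions whose derivative of order $m-1$ has bounded variation, jumps included.

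*Remark 3.2.* Theorem 3.1 bounds the worst-case price of not knowing the right local penalty. Let $p<2$ and $\rho\equiv1$. For each weight $\lambda:[0,1]\to(0,\infty]$ with $\int\lambda^{-2p/(2-p)}\le1$, put
$$\mathcal W^\lambda=\Big\{f\in\mathcal W:\int(\lambda f^{(m)})^2\le M^2\Big\},$$
with $\infty\cdot0=0$. Every $f\in\mathcal W$ belongs to $\mathcal W^\lambda$ for $\lambda=|f^{(m)}/M|^{p/2-1}$.

All the functions $\sum\pm w_I$ built from one family of bumps have the same $|f^{(m)}|$, so they lie in a single $\mathcal W^\lambda$. Lemma 5.3 gives $\sup_\lambda R_\sigma(\mathcal W^\lambda)\ge0.3\sup_j\omega_j(1)$. Up to the factors of Theorem 3.1, the maximal risk of $\hat f$ is thus that of a statistician who is told $\lambda$.

*Remark 3.3.* Let $f^*$ be any estimator, and sort the list by increasing $\mathcal R(f^*,\mathcal W_l)$. The minimax risk in (8) is then at most $\mathcal R(f^*,\mathcal W_l)$. So any compromise between the classes that can be achieved at all is achieved by a tractable estimator, up to the factor in (8).

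*Remark 3.4.* When the minimax risk decreases only like a power of $\log n$, a bound that loses a power of $\log n$ says little. In that case one should use (7) with version A. For bounded $M$, it loses only a factor $O(\log\log n)$ with respect to the minimax risk at noise level $\tau\sigma$. Version A is not claimed to be tractable.

*Remark 3.5.* The estimator (5) keeps the splines and the local roughness measures of Cardot (2002), but replaces least squares by residual constraints. Nothing is claimed here about his penalized least squares estimator. The number of knots and the threshold were chosen to keep the proofs short and are too large for practical use.

## 4. SOME EXAMPLES

**Blur of variable width.** Let $k(s,t)=\exp\{-(s-t)^2/\delta(t)^2\}$, with $t\in[0,1]$ and $\delta$ any positive function. As a function of a complex variable, the kernel is bounded by 1 on the disc of centre $s$ and radius $|s-t|/2$. Cauchy's inequality gives
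$$|\partial_s^lk(s,t)|\le2^ll!\,|s-t|^{-l},$$
whatever the width. So the analytic case of Theorem 3.4 applies as soon as $1/\sigma$ is polynomially bounded, uniformly over all widths and designs. The rows may also be multiplied by polynomially bounded factors, such as $1/\delta(t_i)$ when $\delta\ge1/n$.

**Other analytic kernels.** The same argument covers exponential and Lorentzian blurs, and the Laplace kernel $e^{-st}$, $t\ge0$, with $s_i=0$. It also covers fractional integration $(t-s)_+^{\theta(t)-1}$, where the order $\theta(t)$ is an arbitrary function with values in a compact subset of $(0,\infty)$. Abel's equation is a special case.

**Smooth profiles.** If $\psi$ is a Schwartz function, then $k(s,t)=\psi((s-t)/\delta(t))$ satisfies (H.5), for polynomially bounded $1/\sigma$, with $C_l=\sup_x|x^l\psi^{(l)}(x)|$. The Fourier transform of $\psi$ may have zeros, or even compact support.

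**Green's functions.** Suppose that on each of the sets $\{s<t\}$ and $\{s>t\}$ the kernel is a sum of $r_0$ products of a function of $s$ and a function of $t$. This is so for Green's functions of ordinary differential operators, even with rough coefficients. The argument of Section 5.5.1, with no remainder, gives $r\le2r_0$. Under (H.2) and for fixed $r_0$, the factor lost in (6) and (8) is $O((\log n)^{3/2})$.

**An echo.** The moduli $\omega_j$ do not determine the minimax risk for every operator. Let $n$ be even, and let $\bar g\in\mathbb R^n$ be the vector of the averages of $g$ over $n$ equal bins. With indices taken modulo $n$, put
$$(Xg)_i=\bar g_i-(1-n^{-1/6})\,\bar g_{i+n/2}.$$
Take $m=M=1$, $p=q=2$ and $\rho\equiv1$.

We have $\|g\|_2\le n^{-1/2}|\bar g|+\|g'\|_2/n$ and $|Xg|\ge n^{-1/6}|\bar g|$. Hence $\omega_0(u)\le un^{-1/3}+1/n$. If $g$ is supported in one half of $[0,1]$, then $|Xg|\ge|\bar g|$. Together with Poincaré's inequality, this gives
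$$\omega_j(u)\le\min\{u2^{j/2}n^{-1/2}+1/n,\ 2^{-j}\},\qquad j\ge1 .$$
So $\sum_j\omega_j(u)=O(un^{-1/3})$ for $u\ge1$.

On functions of period $1/2$, however, $|Xg|\le n^{1/3}\|g\|_2$. Apply Lemma 5.3 to periodic pairs of triangular bumps whose width and height are of order $n^{-2/9}$. It gives $R_\sigma(\mathcal W)\ge cn^{-2/9}$, which is larger by a power of $n$.

## 5. PROOFS

The main step is a deterministic decomposition, from which the theorems are then derived. Three technical lemmas are postponed to Section 5.6. Throughout, $c_0=m+1$.

### 5.1. *Decomposition into Bumps*

**PROPOSITION 5.1.** *Let $\Delta\in S$ satisfy $\|\Delta\|_W\le2M$ and $|\langle h,X\Delta\rangle|\le2\tau$ for all $h\in\mathcal H$. Then*
$$\Delta=\sum_{j<J}\sum_{I\in\mathcal D_j}w_I,$$
*where each $w_I\in S$ is a bump on $I$ and*

$$|Xw_I|\le20c_0\kappa\tau,\qquad\Big\|\sum_{I\in\mathcal D_j}w_I\Big\|_W\le60\kappa M. \tag{10}$$

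*Proof.* For $I\in\mathcal D_j$, $j<J$, let $\beta_I$ be the smallest power of two not less than $[\Delta]_I+M/N$. Since $1\le M\le n$, we have $\beta_I\in\mathcal B$. By Minkowski's inequality,

$$\Big(\sum_{I\in\mathcal D_j}\beta_I^p\Big)^{1/p}\le2\big(2M+2^{j/p}M/N\big)\le6M. \tag{11}$$

By (4), each $\varphi\in\mathcal F_{I,\beta_I}$ satisfies $|\varphi(\Delta)|\le2\tau+\tau+2\le5\tau$. Put $\Delta_I=T_{I,\beta_I}\Delta$. Then (3) gives

$$\Phi_I\Delta_I=\Phi_I\Delta,\qquad|X\Delta_I|+\frac1n\|\Delta_I\|_W\le5\kappa\tau,\qquad[\Delta_I]_I\le5\kappa\beta_I. \tag{12}$$

Each $\Delta_I$ is a spline on the whole of $[0,1]$. It is built directly from $\Delta$, so the constants do not accumulate from one scale to the next.

For $I=[0,1]$, put $w_I=\Delta_I$. Then (10) follows from (11) and (12). For any other $I$, let $P$ be its parent and put
$$w_I=(\Delta_I-\Delta_P)1_I .$$
The ends of $I$ are an end and the midpoint of $P$. At these two points, both $\Delta_I$ and $\Delta_P$ have the same traces as $\Delta$. So Lemma 5.1(c) applies to $\Delta_I-\Delta_P$. With (12), it shows that $w_I\in S$, that $|Xw_I|\le20c_0\kappa\tau$, and that

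$$\|w_I\|_W\le[\Delta_I]_I+[\Delta_P]_I\le5\kappa(\beta_I+\beta_P). \tag{13}$$

The sum of $[\Delta_P]_I^p$ over the two children $I$ of $P$ is $[\Delta_P]_P^p$. The first inequality in (13), Minkowski's inequality and (11) therefore give
$$\Big\|\sum_{I\in\mathcal D_j}w_I\Big\|_W\le5\kappa(6M+6M).$$

It remains to add up the bumps. Fix a cell, and let $P\in\mathcal D_{J-1}$ be its parent. On this cell, the sum of all the $w_I$ telescopes to $\Delta_P$. The spline $\Delta-\Delta_P$ has null traces at both ends of the cell, so it vanishes there by Lemma 5.1(c). ∎

After division by $60c_0\kappa$, the bumps of level $j$ are admissible in the definition of $\omega_j(\tau)$. After a further division by $\tau$, they satisfy the conditions of Lemma 5.3 with $u=1$, and all their signed sums lie in $\mathcal W\cap S$. Hence every $\Delta$ as in the proposition satisfies

$$\|\Delta\|_q\le60c_0\kappa\sum_{j<J}\omega_j(\tau)\qquad\text{and}\qquad\|\Delta\|_q\le200c_0\kappa\tau J\,R_\sigma(\mathcal W\cap S). \tag{14}$$

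### 5.2. *Proof of Theorem 3.1*

5.2.1. *Lower bounds.* Changing the signs of bumps of one level does not change the norm $\|\cdot\|_W$ of their sum. Lemma 5.3 thus gives

$$R_{u\sigma}(\mathcal W)\ge0.3\,\omega_j(u),\qquad j\ge0,\ u>0. \tag{15}$$

The constant function $n^{-a}$ belongs to $\mathcal W\cap S$. By (H.2), its image under $X$ has norm at most 1. Therefore

$$\omega_0(1)\ge n^{-a},\qquad R_\sigma(\mathcal W\cap S)\ge0.3\,n^{-a}. \tag{16}$$

5.2.2. *Upper bound.* A centred Gaussian variable of variance at most 2 exceeds $\tau-1$ in absolute value with probability at most

$$2e^{-(\tau-1)^2/4}=(N^3\,\#\mathcal B\,F)^{-1}. \tag{17}$$

So, outside an event of probability at most $1/N$, we have $|\langle h,\varepsilon\rangle|\le\tau-1$ for all $h\in\mathcal H$.

Suppose that these inequalities hold. Let $f\in\mathcal W$, and let $\Pi f$ be given by Lemma 5.1(b). Then $\Pi f\in\mathcal C(y)$, so that $\hat f\in\mathcal C(y)$ and $\|\hat f\|_W\le M$. Hence Proposition 5.1 applies to $\Delta=\hat f-\Pi f$, and
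$$\|\hat f-f\|_q\le\|\Delta\|_q+n^{-a}.$$

On the exceptional event, Lemma 5.1(a) gives $\|\hat f-f\|_q\le2c_0n$. This event contributes at most $2c_0nN^{-1/q}\le2c_0n^{-a}$ to the risk. Thus

$$\mathcal R(\hat f,\mathcal W)\le\sup_\Delta\|\Delta\|_q+Cn^{-a}, \tag{18}$$

where the supremum is over the $\Delta$ of Proposition 5.1. Now (6) follows from (14), (15) and (16).

5.2.3. *Summation over the scales.* Let $j\ge1$. A bump on $I\in\mathcal D_j$ vanishes, with its derivatives of order less than $m$, at one end of $I$ at least. Hence $\|w_I\|_\infty\le\int_I|w_I^{(m)}|$. Since $\rho\ge1$, this gives $\omega_j(u)\le M2^{-j/q}$.

Let $B>0$ be any upper bound for all the $\omega_j(\tau)$. Splitting the sum at $j=\lceil q\log_2(e+M/B)\rceil$, we get
$$\sum_{j\ge0}\omega_j(\tau)\le CB\log(e+M/B).$$

By (15), we may take $B=R_{\tau\sigma}(\mathcal W)/0.3$, which proves (7). Since $\omega_j(\tau)\le\tau\omega_j(1)$, we may also take $B=\tau\sup_j\omega_j(1)$. By (16), the ratio of the extreme terms of (6) is then at most $C\kappa\tau\log n$. Finally, $\tau\le C\sqrt{r+\log n}$ in version A and $\tau\le C\sqrt{\log n}$ in version B. ∎

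### 5.3. *Proof of Theorem 3.2*

There are at most $N\,\#\mathcal B$ pairs $(I,\beta)$. In version B, each is handled tractably by Lemma 5.2. Problem (5) is convex, and so are the feasibility and distance problems that define $\tilde f$. This proves the first assertion.

For the second, we use the fact that in version B the maps $T_{I,\beta}$ are linear, of rank at most $d$. Let $I\in\mathcal D_j$, $1\le j<J$, have parent $P$, and let $\beta,\beta'\in\mathcal B$. Let $V$ be the space of the functions $g1_I$, where $g\in\operatorname{ran}T_{I,\beta}+\operatorname{ran}T_{P,\beta'}$ has null traces at both ends of $I$. For $I=[0,1]$, let $V=\operatorname{ran}T_{I,\beta}$ and $P=I$. In both cases, $V$ is a space of bumps on $I$ of dimension at most $2d$. Give it the norm
$$\nu_V(w)=\max\{|Xw|/\tau,\ \|w\|_W/(\beta+\beta')\}.$$

Apply the result of Awerbuch and Kleinberg, quoted in the proof of Lemma 5.2, to the unit ball of $\nu_V$. Among the basis vectors obtained, let $v_I(\beta,\beta')$ have the largest $L^q$ norm; take it to be zero if $V=\{0\}$. Then

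$$\nu_V(v_I(\beta,\beta'))\le1,\qquad\|w\|_q\le4d\,\nu_V(w)\,\|v_I(\beta,\beta')\|_q\quad(w\in V). \tag{19}$$

Give the pair $(\beta,\beta')$ the integer cost $\lfloor2^j(\beta+\beta')^p/(18M)^p\rfloor$. Let $\bar\omega_j^q$ be the maximum of $\sum_{I\in\mathcal D_j}\|v_I\|_q^q$ over all choices of one pair for each $I$ with total cost at most $2^j$. Dynamic programming over the $2^j$ intervals and the $2^j+1$ possible budgets computes this maximum. Put
$$\bar R(\mathcal W)=n^{-a}+\sum_{j<J}\bar\omega_j .$$

An allowed choice satisfies $\sum(\beta+\beta')^p\le2(18M)^p$. Hence $\bar\omega_j\le36\,\omega_j(\tau)$. By (15) and (16), $\bar R(\mathcal W)\le CJ\tau R_\sigma(\mathcal W)$.

Conversely, take $\Delta$ as in Proposition 5.1. By (11), $\sum_I(\beta_I+\beta_P)^p\le(18M)^p$, so the choice $(\beta_I,\beta_P)$ is allowed. The bump $w_I$ lies in the corresponding space $V$. By (10), (12) and (13), $\nu_V(w_I)\le20c_0\kappa$. So (19) gives $\|\Delta\|_q\le Cd^2\sum_j\bar\omega_j$. With (18), we obtain $R_\sigma(\mathcal W)\le Cd^2\bar R(\mathcal W)$. ∎

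### 5.4. *Proof of Theorem 3.3*

Let $f\in\mathcal W_l$, and let $\Pi f\in\mathcal W_l\cap S_l$ be given by Lemma 5.1(b). Write $R$ for the minimax risk on the right of (8).

Consider the event on which the following hold:

- $|\langle h,y^+-Xf\rangle|\le\tau-1$ for all the contrasts $h$ of class $l$;
- $|\langle h,y^--Xf\rangle|\le\tau-1$ for the unit normals $h$ of all the hyperplanes that involve $l$.

There are at most $n$ such normals. They depend only on $y^+$, which is independent of $y^-$. By (17), the event has probability at least $1-1/N$. As in Section 5.2.2, its complement contributes at most $Cn^{-a}$ to the risk.

On this event, $\Pi f\in\mathcal C_l$. Each hyperplane involving $l$ is at distance greater than $\tau$ from the convex set $X\mathcal C_l$, while its normal satisfies $|\langle h,y^--X\Pi f\rangle|\le\tau$. So $l$ is not discarded, and the selected index $j$ satisfies $j\le l$.

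Both $j$ and $l$ survive. Hence there are $g\in\mathcal C_j$ and $\tilde g\in\mathcal C_l$ with $|X(g-\tilde g)|\le2\tau$. The functions $g/\tau$ and $\tilde g/\tau$ belong to the union in (8). Apply Lemma 5.3 with $f_0=(g+\tilde g)/(2\tau)$ and the single function $w=(g-\tilde g)/(2\tau)$. It gives
$$\|g-\tilde g\|_q\le7\tau R .$$

The differences $\tilde f-g$ and $\tilde g-\Pi f$ satisfy the hypotheses of Proposition 5.1 for the classes $j$ and $l$ respectively. By (14),
$$\|\tilde f-f\|_q\le C\kappa\tau JR+7\tau R+n^{-a}.$$
Together with (16), this proves (8).

Suppose now that the list is sorted by increasing $\bar R$. For $j\le l$, Theorem 3.2 gives
$$R_\sigma(\mathcal W_j)\le C(r+1)^2(\log n)^{3/2}R_\sigma(\mathcal W_l).$$
The estimator whose existence is assumed shows that $R\le A\max_{j\le l}R_\sigma(\mathcal W_j)$. Inserting these two bounds in (8) proves (9). ∎

### 5.5. *Proof of Theorem 3.4*

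5.5.1. *The cut rank.* Put $k_i=\sigma^{-1}k(\cdot,t_i)$ and $Q'=Q/(Q-1)$. Since $\alpha Q'<1$, we have $\|k_i\|_1\le\|k_i\|_{Q'}\le Cn^b$. This gives (H.2).

Fix $\xi\in(0,1)$, a number $0<\theta\le1$, and positive integers $D$ and $U$. Put $x_u=(1+\theta)^{-u}$. Let $\mathcal P^-$ be the space of functions on $[0,\xi]$ that are polynomials of degree less than $D$ on each set $\{x_{u+1}<\xi-s\le x_u\}$, $0\le u<U$, and that vanish for $\xi-s\le x_U$. Define $\mathcal P^+$ on $(\xi,1]$ symmetrically. Both spaces have dimension at most $DU$.

Suppose that $s_i\ge\xi$. Then $|s-s_i|\ge\xi-s$ on $[0,\xi]$. On each piece, Taylor's formula at the end closest to $\xi$ approximates $k_i$ with an error at most $2n^bC_D\theta^D(\xi-s)^{-\alpha}/D!$. Hence $k_i1_{[0,\xi]}=P_i+e_i$, with $P_i\in\mathcal P^-$ and

$$\|e_i\|_1\le\eta:=\frac{n^b}{1-\alpha}\Big(\frac{2C_D\theta^D}{D!}+C_0x_U^{1-\alpha}\Big).$$

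If $s_i<\xi$, then in the same way $k_i1_{(\xi,1]}=P_i+e_i$, with $P_i\in\mathcal P^+$ and $\|e_i\|_1\le\eta$.

Impose on $g$ the linear conditions
$$\int_0^\xi gP=0\quad\text{for all }P\in\mathcal P^-,\qquad\sum_{i:\,s_i<\xi}\Big(\int_0^\xi k_ig\Big)P_i=0 .$$
They amount to at most $2DU$ linear forms. The inner product in (2) equals
$$\sum_i\Big(\int_0^\xi k_ig\Big)\Big(\int_\xi^1k_i\tilde g\Big),$$
and the conditions cancel all the terms that involve the $P_i$. What remains is at most $Cn^{1+b}\eta\,\|g\|_\infty\|\tilde g\|_\infty$ in absolute value. So (2) holds if $\eta\le n^{-3-b}/C$.

To achieve this, take $U$ to be a large multiple of $\theta^{-1}\log n$. In general, take $\theta=n^{-\epsilon/2}$ and $D$ a large constant. For large $n$ this gives $r=O(n^\epsilon)$. In the analytic case, take $\theta=1/(2\gamma)$ and $D$ a large multiple of $\log n$, which gives $r=O(\log^2n)$. Small values of $n$ are covered by $r=n$. This proves (i).

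5.5.2. *The Sobolev scale.* Write $\|\cdot\|_{m,p}$ for $\|\cdot\|_W$ when $\rho\equiv1$. It is the $L^p$ norm of $(g(0),\dots,g^{(m-1)}(0),g^{(m)})$ for a measure of total mass $m+1$. For $p'\le p$ and $m'>m$, Hölder's inequality and Taylor's formula give

$$\|g\|_{m,p'}\le(m+1)\|g\|_{m,p},\qquad\|g\|_{m,p}\le\|g\|_{m',1}. \tag{20}$$

If $g^{(m)}$ is constant on each cell, we also have

$$\|g\|_{m,p}\le N^{1/p'-1/p}\|g\|_{m,p'}. \tag{21}$$

Form the list of the balls of radius $M_1=(m_0+1)M_0$ with $m\le m_0$ and $1/p'\in\{1/J,2/J,\dots,1\}$. Sort it by decreasing $m$, and then by decreasing $p'$. For large $n$, it has at most $n$ members and $M_1\le n$. Let $\tilde f$ be the corresponding estimator. It does not depend on $q$.

Let $\mathcal W$ be a ball with parameters $m,p,M$ as in (ii). Choose $p'$ in the grid with $0\le1/p'-1/p\le1/J$, and let $\mathcal W_l$ be the member of the list with parameters $m,p'$. By (20), $\mathcal W\subset\mathcal W_l$.

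Since $N^{1/J}=2$, inequalities (20) and (21) show that $\mathcal W_j\cap S_j\subset c\mathcal W$ for all $j\le l$, with $c=2(m_0+1)M_1$. The minimax risk is nondecreasing in the noise level, so by rescaling
$$R_\sigma(c\mathcal W)=cR_{\sigma/c}(\mathcal W)\le cR_\sigma(\mathcal W).$$
Thus (8) gives $\Lambda_n\le C(r+1)(\log n)^{3/2}$. Part (i), applied with $\epsilon/2$, completes the proof. ∎

### 5.6. *Technical Lemmas*

**LEMMA 5.1.** *Assume* (H.2)–(H.4).

(a) *For every $g$, $\|g\|_\infty\le c_0\|g\|_W$.*

(b) *For each $f\in\mathcal W$, there is $\Pi f\in\mathcal W\cap S$ with $\|f-\Pi f\|_Q\le n^{-a}$ and $|X(f-\Pi f)|\le1$.*

(c) *Let $I\in\mathcal D_j$, $j\le J$, and let $g\in S$ have null traces at both ends of $I$. Then $g1_I\in S$,*
$$\|g1_I\|_W=[g]_I\qquad\text{and}\qquad|X(g1_I)|\le|Xg|+2c_0\|g\|_W/n .$$
*If $I$ is a cell, then $g1_I=0$.*

*Proof.* (a) Taylor's formula gives $\|g\|_\infty\le\sum_{l<m}|g^{(l)}(0)|+\|g^{(m)}\|_1$. Each of these $m+1$ terms is at most $\|g\|_W$.

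(b) Let $\Pi f$ have the same derivatives of order less than $m$ at 0 as $f$, and let $(\Pi f)^{(m)}$ be the average of $f^{(m)}$ on each cell. Since $\rho$ is constant on cells, Jensen's inequality gives $\Pi f\in\mathcal W$.

Put $e=f-\Pi f$. The function $e^{(m-1)}$ vanishes at the knots, and on a cell $I$ it is bounded by $\int_I|f^{(m)}|$. Hence
$$\|e^{(m-1)}\|_Q\le N^{-1/Q}M\le n^{-a}.$$
Integration from 0 is a contraction of $L^Q[0,1]$, so $\|e\|_Q\le n^{-a}$. The last bound follows from (H.2).

(c) The derivatives of order less than $m$ vanish at both ends of $I$. This gives the first two assertions.

Write $g=g_1+g_2+g_3$, where the three terms are the restrictions of $g$ to the left of $I$, to $I$, and to the right of $I$. Then
$$|Xg|^2=\sum_{i=1}^3|Xg_i|^2+2\langle Xg_1,Xg_2\rangle+2\langle X(g_1+g_2),Xg_3\rangle .$$
Apply (2) at each end of $I$ that lies in $(0,1)$; at an end equal to 0 or 1, the corresponding inner product is zero. We get
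$$|Xg_2|^2\le|Xg|^2+4n^{-2}\|g\|_\infty^2,$$
and (a) gives the stated bound.

On a cell, $g$ is a polynomial of degree at most $m$ with $2m\ge m+1$ zeros, counted with multiplicity. So it vanishes there. ∎

**LEMMA 5.2.** *In both versions, there exist $\mathcal F_{I,\beta}$, $T_{I,\beta}$ and $h_\varphi$ satisfying* (3) *and* (4), *with $\#\mathcal F_{I,\beta}\le F$ and $|h_\varphi|\le1$. In version B they are tractable, and $T_{I,\beta}$ is linear of rank at most $d$.*

*Proof.* We drop the indices. We first construct forms that satisfy (3) and $|\varphi|\le\nu$.

*Version A.* The forms on $S$ that vanish on $\ker\Phi$ make up a space $E$ of dimension at most $d$. Give it the norm dual to $\nu$. By comparison of volumes, its unit ball contains a $1/2$-net $\mathcal F$ with at most $5^d$ points.

Let $Tg$ minimize $\nu$ over $g+\ker\Phi$. By duality, $\nu(Tg)$ is the supremum of $|\varphi(g)|$ over the unit ball of $E$. Hence
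$$\nu(Tg)\le\max_{\varphi\in\mathcal F}|\varphi(g)|+\tfrac12\nu(Tg),$$
which is (3).

*Version B.* We use the following result of Awerbuch and Kleinberg (2008) on approximate barycentric spanners. If a compact set spans a space of dimension $d'$, it contains a basis in which each of its points has all coordinates in $[-2,2]$. Such a basis is found by $O(d'^2\log(d'+1))$ optimizations of a linear form over the set.

Apply this to $\Phi(\{\nu\le1\})$. We obtain $g_1,\dots,g_{d'}\in S$, with $d'\le d$ and $\nu(g_i)\le1$, such that the $\Phi g_i$ form such a basis of $\Phi(S)$. Define linear forms $\varphi_i$ and a map $T$ by
$$\Phi g=2\sum_i\varphi_i(g)\,\Phi g_i,\qquad Tg=2\sum_i\varphi_i(g)\,g_i .$$
Then $|\varphi_i|\le\nu$, and (3) holds with $\kappa=2d$.

*Contrasts.* By the Hahn–Banach theorem, a linear form dominated by a sum of seminorms is a sum of forms dominated by the individual seminorms. A form dominated by $g\mapsto|Xg|$ can be written $\langle h,Xg\rangle$ with $|h|\le1$. This gives (4).

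In the coordinates given by the initial derivatives and the values of $g^{(m)}$ on the cells, the other two seminorms are weighted $\ell_p$ seminorms. Finding the decomposition is therefore an explicit convex feasibility problem. ∎

The last lemma is a standard form of Assouad's argument.

**LEMMA 5.3.** *Let $w_1,\dots,w_H$ be bounded functions that vanish outside sets $A_1,\dots,A_H$, disjoint up to null sets, and suppose that $|Xw_i|\le u$. If a class $\mathcal G$ contains all the functions $f_0+\sum\pm w_i$, then under* (H.1)
$$R_{u\sigma}(\mathcal G)\ge0.3\,\Big\|\sum_iw_i\Big\|_q .$$

*Proof.* Fix $i$ and the signs of the other functions. By convexity, every function $e$ satisfies
$$\int_{A_i}|e-w_i|^q+\int_{A_i}|e+w_i|^q\ge2\|w_i\|_q^q .$$

The two laws of $y$ that correspond to the two signs of $w_i$ are Gaussian, with covariance $u^2I_n$ and means at distance at most $2u$. The integral of the minimum of their densities is thus at least $2\,\mathbb P(\varepsilon_1>1)>0.3$.

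Take $e=f^*-f_0$, where $f^*$ is any estimator. The average of the two expected losses on $A_i$ is then at least $0.3\|w_i\|_q^q$. Average over the other signs, sum over $i$, and take the $q$th root. ∎
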